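# Limits of Fixed-Rate Scalar Quantization of Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weights stored as fixed-length indices into scalar codebooks can be used for inference without decompression. We study how accurate this representation can be when the indices are chosen jointly. Consider first a fixed network that is analytic in its weights, with a weight density supported away from singular points. The least mean squared error with $K$ levels per weight has order $K^{-2\sigma}$, where $\sigma$ is the strength of a matroid given by the backpropagated gradients. If that matroid is strictly balanced and the weights are independent, then as $K\to\infty$, any code that saves $t$ bits over the whole network beats random scalar codebooks with probability at most $2^{-t}$. We then treat linearized error at every size and rate. For weights uniform on $[-1,1]$ and any target error second moment $\Sigma\preceq I$, the principal minors of $\Sigma$ determine all achievable bit allocations to within 8.45 bits per weight. At equal rates, one explicit codebook can be shared by all edges. Its overhead is doubly logarithmic in the accuracy, and this order is necessary in the worst case.**

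***Index Terms*—deep neural network; matroid; quantization theory; rate splitting**

## I. Introduction

A device that runs a large neural network reads its weights at every inference. The simplest representation gives each weight a fixed number of bits, which select one real number from a list. Chatterjee and Varshney [1] asked for the best such representation under mean squared error (MSE) at the network output. They studied classes of functions and specific functions, and in the latter case sought one quantizer for all edges. They set aside more general compression in part because it needs a decoder.

The quantizers of [1] round each weight separately. Inference does not require this, since rounding is done offline. Error-feedback methods [2], [3] let later weights compensate for earlier ones. For a linear layer with Gaussian weights at high rate, WaterSIC comes within 0.255 bit per weight of the rate-distortion bound, using unequal rates with entropy coding or shaping [4]. An unstructured vector codebook comes within 0.11 bit for all input covariances [5]. Redundancy has been exploited in frame quantization [6], one-bit networks [7], and compression over parameter symmetries [8]. To our knowledge, the limit for fixed-length scalar indices has remained undetermined, both for nonlinear networks and for general quadratic error.

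Here a *scalar quantizer with rates* $b=(b_e)$ consists of codebooks $\mathcal C_e\subset\mathbb R$ with $|\mathcal C_e|\le2^{b_e}$ and a rounding rule. The rule may be randomized, and maps the weights $w$ to a point $q\in\prod_e\mathcal C_e$. Our results share one principle: every set of edges must store the part of the function that the remaining edges cannot supply, and this requirement is essentially sufficient.

Sec. II treats the exact MSE of a fixed analytic network at high rate. Theorem 1 finds the optimal exponent away from singular weights. Theorem 2 gives a condition under which a general decoder offers no asymptotic advantage. Sec. III treats linearized MSE, with constants independent of the network. Theorem 3 finds the rate region to within a constant per weight, and Theorem 4 finds the order of the cost of sharing one codebook.

Several ideas are borrowed. Subset constraints of this kind occur in multiple description coding [9], and a similar rank formula governs projections of products of fractals [10]. Rate splitting is due to Rimoldi and Urbanke [11], and Chen *et al.* combined it with sequential quantization [12]. Our control of overload adapts the method that Guo, Fang, and Lu used for the Komlós conjecture [13] to the lattice covering setting of Banaszczyk and Szarek [14].

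Throughout, $E$ is the set of $N$ edges whose weights are stored, and $\log$ has base two. We write $b(S)=\sum_{e\in S}b_e$, and $\Sigma_S$ denotes a principal submatrix.

## II. Quantization Limits for a Class of Functions

Let the weights, both original and quantized, lie in a closed box $B\subset[-1,1]^N$ with nonempty interior. Write $\Phi(w)$ for the function that the network realizes, viewed in $L^2$ of the input distribution. Outputs may be vectors. The MSE is $\|\Phi(q)-\Phi(w)\|^2$.

*Assumption 1:* The map $\Phi$ is nonconstant and extends to a real-analytic map from a neighborhood of $B$ into $L^2$.

With bounded inputs, this holds at any depth for tanh, sigmoid, softplus, and polynomial activations. It holds for ReLU when the activation pattern of each input is constant on $B$.

Backpropagation gives the matrix

$$H(w)_{ee'}=\langle\partial_e\Phi(w),\partial_{e'}\Phi(w)\rangle .$$

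Put $r(S)=\max_{w\in B}\operatorname{rank}H(w)_S$ and $d=r(E)$. Call an interior point of $B$ *regular* if it attains all these maxima. Principal minors of $H$ are analytic, so the regular points form an open set of full measure. Hence $r$ is the rank function of a matroid. Its *strength* is

$$\sigma=\min_{S:\ r(E\setminus S)<d}\ \frac{|S|}{d-r(E\setminus S)}, \tag{1}$$

and $1\le\sigma\le N/d$.

*Theorem 1:* Suppose Assumption 1 holds.

(a) Let $\mathcal W$ be a compact set of regular points. For all large $K$ there is one codebook of at most $K$ points, shared by all edges, with which every $w\in\mathcal W$ can be quantized with MSE at most $CK^{-2\sigma}$.

(b) Let $W$ have any density on $B$. Every scalar quantizer with at most $K$ levels per edge has expected MSE at least $cK^{-2\sigma}$, even if different edges use different codebooks.

The constants $c,C>0$ do not depend on $K$.

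*Proof:* (a) Write $\sigma=m/k$ with positive integers $m\ge k$, so that $k|S|\ge m(d-r(E\setminus S))$ for all $S$. Under this condition, van den Heuvel and Thomassé [15, Cor. 2.2] assign to each edge $k$ cyclically consecutive members of $\{1,\ldots,m\}$, in such a way that the set $I_j$ of edges assigned $j$ has rank $d$ for every $j$. Edges of rank zero may be assigned arbitrarily.

Take a compact neighborhood $\mathcal W'$ of $\mathcal W$ consisting of regular points. There are constants $A,\delta_0>0$ with the following correction property. If $v\in\mathcal W'$, $r(I)=d$, and $\|v'-v\|_\infty\le\delta\le\delta_0$, then some $v''$ that agrees with $v'$ off $I$ satisfies

$$\Phi(v'')=\Phi(v),\qquad\|v''-v'\|_\infty\le A\delta. \tag{2}$$

To see this, choose a basis $I_0\subset I$, and let $\pi$ project onto the span of the derivatives of $\Phi$ at a regular point. Near that point, $(\pi\Phi(v),v_{E\setminus I_0})$ is a coordinate system. Since $\Phi$ has rank $d$, it depends only on the first $d$ coordinates. This gives (2) locally, and compactness makes the constants uniform.

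Let $\Delta_j=\Delta_02^{-jt}$, where $t\ge1$ is an integer and $\Delta_0$ is a small fixed power of two. Put $v^0=w$, and round it to $q^0\in\Delta_0\mathbb Z^N$. We maintain

$$\Phi(v^j)=\Phi(w),\qquad\|q^j-v^j\|_\infty\le\Delta_j .$$

At stage $j$, apply (2) with $(v,v',I)=(v^{j-1},q^{j-1},I_j)$ to obtain $v^j$. Round $v^j-q^{j-1}$ toward zero onto $\Delta_j\mathbb Z^N$, and add the result to $q^{j-1}$ to obtain $q^j$. The total movement is $O(\Delta_0)$, so all points stay in $\mathcal W'$.

The increment at stage $j$ vanishes off $I_j$, and each of its coordinates has at most $2A2^t+1$ possible values. Each edge takes part in $k$ stages, so $q^m_e$ lies in a set of size $O(2^{kt})$ that does not depend on $w$. The union of these $N$ sets also has size $O(2^{kt})$. Finally, $\|\Phi(q^m)-\Phi(w)\|=O(2^{-mt})$. Take the largest $t$ that $K$ permits.

(b) Let $\Psi=\pi\Phi:B\to\mathbb R^d$ with $\pi$ as above. By analyticity, $\Psi$ is a submersion almost everywhere, so $\Psi(W)$ has a density. Let $S$ attain (1), and put $r_0=r(E\setminus S)$.

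Fix the weights on $S$ and let the others vary. The resulting images under $\Psi$ form a bounded subanalytic family of sets of dimension at most $r_0$. Members of such a family can be covered by $O(\epsilon^{-r_0})$ balls of radius $\epsilon\le1$, uniformly over the family [16, Ch. 5].

The quantizer allows at most $K^{|S|}$ choices on $S$. The $\epsilon$-neighborhood of all its values of $\Psi$ therefore has volume $O(K^{|S|}\epsilon^{d-r_0})$. For $\epsilon=c_0K^{-\sigma}$, this volume is $O(c_0^{d-r_0})$. If $c_0$ is small, $\Psi(W)$ lies outside the neighborhood with probability at least $1/2$. Since $\pi$ is a contraction, the expected MSE is at least $\epsilon^2/2$. ∎

Thus each additional bit per weight is worth $6.02\,\sigma$ dB asymptotically. A stronger conclusion holds when the whole edge set is the only bottleneck. Call the network *strictly balanced* if $r(T)>d|T|/N$ for every nonempty proper $T\subset E$. This implies $\sigma=N/d$. The next comparison is in the spirit of pointwise results in lossy coding [17].

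*Theorem 2:* Suppose Assumption 1 holds and the network is strictly balanced. Let the weights $W_e$ be independent with densities $p_e$. Independently form each $\mathcal C_e$ from $K$ independent samples of $p_e$, and let $\epsilon_K(f)$ be the distance from $f$ to $\Phi(\prod_e\mathcal C_e)$. For any $\theta>0$ and any deterministic sets $\mathcal V_K\subset L^2$ with $|\mathcal V_K|\le\theta K^N$,

$$\limsup_{K\to\infty}\ \mathbb P\big\{\operatorname{dist}(\Phi(W),\mathcal V_K)<\epsilon_K(\Phi(W))\big\}\le\theta .$$

The competing code $\mathcal V_K$ may use any decoder and any architecture. Taking $\theta=2^{-t}$ corresponds to saving $t$ bits in total.

*Proof:* Put $M=K^N$ and fix $\eta\in(0,1)$. Choose a compact set $\mathcal W$ of regular points, with probability greater than $1-\eta$, on which every $p_e(w_e)$ is bounded. Let $\nu$ be the image under $\Phi$ of the law of $W$ restricted to $\mathcal W$. Define $\mathcal A=\{v\in\mathcal W:\|\Phi(v)-f\|\le\epsilon\}$, and write $\nu(f,\epsilon)=\mathbb P\{W\in\mathcal A\}$.

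On a small box around a regular point, $\Phi$ is uniformly bi-Lipschitz in the coordinates of a basis of $T$ when the other coordinates are fixed. Covering $\mathcal W$ by finitely many such boxes gives

$$\mathbb P\{W\in\mathcal A\mid W_{E\setminus T}\}\le C\epsilon^{r(T)}, \tag{3}$$

uniformly in $f$ and $\epsilon$.

For each of the $M$ index tuples, consider the event that its weight vector lies in $\mathcal A$. Call two tuples neighbors if they use the same index on some edge. Each event is independent of the collection of its non-neighbors. By [18, Thm. 1], the probability that no event occurs differs from $e^{-M\nu(f,\epsilon)}$ by at most $\delta_1+\delta_2$. Here $\delta_1$ sums products of probabilities over neighboring pairs, and $\delta_2$ sums joint probabilities over distinct neighboring pairs.

Fix $x>0$ and suppose $\epsilon\le xM^{-1/d}$. By (3), $\delta_1=O(1/K)$. Grouping pairs by the set $T$ on which they differ gives

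$$\delta_2=O\Big(\sum_{\emptyset\ne T\subsetneq E}K^{|T|-Nr(T)/d}\Big)=o(1).$$

Hence, uniformly in $f$ and in such $\epsilon$,

$$\mathbb P\{\epsilon_K(f)>\epsilon\}=e^{-M\nu(f,\epsilon)}+o(1). \tag{4}$$

By the constant rank theorem, $\Phi(\mathcal W)$ splits into finitely many Borel pieces, on each of which an orthogonal projection to $d$ dimensions is as nearly isometric as we wish. By (3) with $T=E$, the projection of $\nu$ from each piece has a bounded density. Subdivide by the value of that density, and apply Lebesgue differentiation, Egorov's theorem, and inner regularity. We obtain finitely many disjoint compact sets $F_j$ of total $\nu$-measure greater than $1-\eta$, with projections $\pi_j$ and numbers $\rho_j>0$, such that:

- the projection of $\nu|_{F_j}$ under $\pi_j$ has density at most $\rho_j$;
- $\nu(f,\epsilon)\ge(1-\eta)\rho_j\omega_d\epsilon^d$ for all $f\in F_j$ and all $\epsilon$ below a fixed threshold, where $\omega_d$ is the volume of the unit ball.

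Choose $x$ so that $\exp(-(1-\eta)\rho_j\omega_dx^d)\le\eta$ for every $j$. By (4), points of $\bigcup_jF_j$ farther than $xM^{-1/d}$ from $\mathcal V_K$ contribute at most $\eta+o(1)$ to the probability in the theorem.

For large $K$, each codeword of $\mathcal V_K$ is within that distance of at most one $F_j$. Integrate the exponential in (4) over the remaining points for which this codeword is nearest. The result is at most

$$\rho_j\int_{\mathbb R^d}e^{-(1-\eta)M\rho_j\omega_d|y|^d}\,dy=\frac1{(1-\eta)M}.$$

Summing over codewords bounds the probability by $2\eta+\theta/(1-\eta)+o(1)$. Let $\eta\to0$. ∎

Symmetric networks were singled out in [1], and for them the strength is easy to compute.

*Proposition 1:* If a transitive group of permutations of $E$ preserves $r$, then $\sigma=N/d$. If also no nonempty proper $T$ has $r(T)+r(E\setminus T)=d$, then the network is strictly balanced.

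*Proof:* A random image of any basis meets $T$ in $d|T|/N$ elements on average, and never in more than $r(T)$. Thus $r(T)\ge d|T|/N$, which gives $\sigma=N/d$. If equality holds, every basis meets $T$ in exactly $r(T)$ elements, so $r(E\setminus T)=d-r(T)$. ∎

*Example 1:* The first example of [1] has two inputs, ten ReLU neurons, and unit output weights. Weights and inputs are nonnegative, so the network is linear. If the inputs have a density, then $N=20$, $d=2$, and $\sigma=10$. For a weight density compactly supported inside the box, the optimal MSE has order $K^{-20}$. The point-density design of [1] gives order $K^{-2}$.

*Example 2:* Let the network compute $\sum_{i=1}^h(w_i\cdot x)^2$, where $x\in\mathbb R^n$ is bounded and has a density, and $h\ge n\ge2$. Then $d=n(n+1)/2$ and $\sigma=2h/(n+1)$. The gradients belonging to two neurons have exactly one dependence, given by the rotation $(w_2,-w_1)$. It generically involves all $2n$ edges. Any two edges therefore lie in a common circuit, which rules out $r(T)+r(E\setminus T)=d$. Hence Theorem 2 applies.

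*Example 3:* In a linear network with square layers and nonsingular input covariance, each layer is a basis, so $\sigma$ equals the depth. At the other extreme, one edge with $r(E\setminus\{e\})<d$ forces $\sigma=1$ in any network.

## III. Quantization Limits for a Specific Function

The constants in Sec. II depend on the network, so those results do not address large networks with few levels. For that regime we follow [1] and linearize at the trained weights. The MSE becomes $z^\top Hz$, where $z=q-w$. This is exact for a linear layer.

Expected error now depends only on $\mathbb Ezz^\top$, so we ask which rates permit $\mathbb Ezz^\top\preceq\Sigma$. For $\Sigma\succ0$ define

$$g(S)=-\tfrac12\log\det\Sigma_S,\qquad\mathcal R(\Sigma)=\{b:\ b(S)\ge g(S)\text{ for all }S\subset E\}.$$

Adding a constant to $b$ means adding it to every coordinate.

*Theorem 3:* Let $\Sigma\succeq4^{-L}I$, where $L\ge0$ is an integer.

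(a) If a scalar quantizer with rates $b$ has $\mathbb Ezz^\top\preceq\Sigma$ for weights uniform on $[-1,1]^N$, then $b+1.05\in\mathcal R(\Sigma)$.

(b) If $\Sigma\preceq I$ and $b\in\mathcal R(\Sigma)$, there is a scalar quantizer with rates $b+7.4$ such that, for every $w\in[-1,1]^N$,

$$\|z\|_\infty\le1,\qquad\mathbb Ezz^\top\preceq\Sigma. \tag{5}$$

(c) With a further $\log\ln(8N)$ bits per edge, (b) needs only $\Sigma_{ee}\le1$ in place of $\Sigma\preceq I$. The codebook parameters and the rounding can then be computed in an expected number of arithmetic operations polynomial in $N$ and $L$.

These codebooks depend on $\Sigma$ and on the edge. A specific trained network is better served by a codebook fixed in advance. With $i,j,p,t$ ranging over integers, define

$$\mathcal F(b,L)=\{i2^{-p}+j2^{-t}:\ 0\le p\le b,\ 0\le t\le L,\ |i|\le3\cdot2^p,\ |j|\le2^{b-p}\}.$$

A number in this format has a leading run of digits and a second run at a movable position, with about $b$ digits in total. It resembles a double-word number [19] whose mantissa budget is split freely. Counting gives $|\mathcal F(b,L)|\le21(b+1)(L+1)2^b$.

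*Theorem 4:* Let $b,L\ge0$ be integers. Suppose $4^{-L}I\preceq\Sigma\preceq I$ and $(b,\ldots,b)\in\mathcal R(\Sigma)$.

(a) Guarantee (5) can be met with $\mathcal F(b+6,L+2)$ on every edge. The rate is at most $b+\log((b+7)(L+3))+11$.

(b) With $\mathcal F(b+6+\ell,L+2+\ell)$, where $\ell=\lceil\log\ln(8N)\rceil$, it can be met within the operation bound of Theorem 3(c).

(c) For $b\ge3$, $N\ge2$, and $L=Nb$, there is such a $\Sigma$ for which every shared codebook achieving $\mathbb Ezz^\top\preceq\Sigma$ on uniform weights has rate at least $b+\log(L/b)-3$. A shared uniform grid needs rate at least $Nb-\log N-1.05$.

One may always take $b\le L$. The worst-case cost of sharing therefore has order $\log L$.

The proofs use two lemmas. The first distributes the bits among the edges, and the second keeps all rounded values within range.

A single pass of error feedback yields rates given by Cholesky pivots, which form a vertex of $\mathcal R(\Sigma)$. To reach the other points we visit an edge twice. Let $Z\sim\mathcal N(0,\Sigma)$, and let the $G_e$ be standard Gaussians, independent of each other and of $Z$. A *schedule* gives each edge a round $k_e\in\mathbb Z$ and a scale $s_e\in\{\infty,1,\frac12,\ldots,2^{-L}\}$.

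- If $s_e=\infty$, the edge reveals $A_e=Z_e$ in round $k_e$, and we put $F_e=0$.
- Otherwise it reveals $A_e=Z_e-s_eG_e$ in round $k_e-1$, and $F_e=s_eG_e$ in round $k_e$.

Within a round, edges take turns in a fixed order. Let $\alpha_e^2$ and $\beta_e^2$ be the variances of $A_e$ and $F_e$ given everything revealed earlier. Define

$$R_e=\log(1/\alpha_e)+\log(s_e/\beta_e),$$

omitting the second term if $s_e=\infty$.

*Lemma 1:* Suppose $\Sigma\succeq4^{-L}I$, $\Sigma_{ee}\le1$ for all $e$, and $b\in\mathcal R(\Sigma)$. A schedule with $R_e\le b_e+1$ for all $e$ can be found in at most $2N^2(L+2)$ updates.

*Proof:* Let $u$ and $v$ be the variances of $Z_e$ given what the *other* edges reveal before its turns in rounds $k_e-1$ and $k_e$, respectively. Then $4^{-L}\le v\le u\le1$. For finite $s=s_e$ we have $\alpha_e^2=u+s^2$ and $\beta_e^2=vs^2/(v+s^2)$, so

$$4^{R_e}=\frac{v+s^2}{v(u+s^2)}. \tag{6}$$

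The limit $1/v$ is the correct value for $s=\infty$.

To *advance* an edge, replace its scale by the next one in the list. If the scale is already $2^{-L}$, replace $(k_e,s_e)$ by $(k_e-1,\infty)$, which has the effect of setting $s=0$ in (6).

An advance lowers the edge's own rate by at most one. Indeed, halving $s$ divides (6) by at most four. The first and last steps divide it by at most two, because $u\le1$ and $v\ge4^{-L}$.

An advance never lowers another edge's rate. At any time, the information that an edge $e$ has revealed about $Z$ is an observation of $Z_e$ in independent Gaussian noise of variance $\infty$, $s_e^2$, or $0$. An advance never increases this variance. It can therefore only decrease $u$ and $v$ for other edges, and (6) is nonincreasing in both.

Start with every edge at $(0,\infty)$. While some edge has $R_e>b_e+1$, advance it. By the two observations above, every edge that has ever advanced satisfies $R_e>b_e$ from then on.

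Suppose an edge reaches $k_e=-2N$. The other edges use at most $2N-2$ of the rounds $-2N+1,\ldots,0$, so one of these rounds is unused. Let $S\ne\emptyset$ be the set of edges that finish before it. All of them have advanced, so $R(S)>b(S)$.

No other edge reveals anything before the unused round. The product of the conditional variances up to that round is the determinant of the joint covariance, which is $\det\Sigma_S\prod_{e\in S,\,s_e<\infty}s_e^2$. Hence $R(S)=g(S)\le b(S)$, a contradiction. Each edge therefore advances at most $2N(L+2)$ times. ∎

The next lemma uses the method of [13]: start from a product of cosines, and preserve an energy bound through symmetrization and convexity along sections.

*Lemma 2:* Let $U$ be an $n\times n$ lower triangular matrix with diagonal entries in $(0,1]$. Let $M$ be a matrix with $n$ columns and operator norm at most one. Every translate of $U\mathbb Z^n$ contains a point $\xi$ with $\|M\xi\|_\infty<2$.

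*Proof:* For a bounded open convex set $\Omega\subset\mathbb R^n$ and $a\in(0,\infty)^n$, put

$$\lambda_a(\Omega)=\inf_f\frac{\sum_ia_i\int(\partial_if)^2}{\int f^2},$$

where $f$ ranges over nonzero Lipschitz functions vanishing outside $\Omega$. Set $\lambda_a(\emptyset)=\infty$. After rescaling the axes, this is the first Dirichlet eigenvalue. We use three classical facts.

1. The eigenvalue is convex under Minkowski combinations [20, Thm. 6.2]. Thus the eigenvalue of a parallel section of a convex set is convex in the offset.
2. Steiner symmetrization along a coordinate axis does not increase it [21].
3. For $\beta>0$, $\int(\beta f'^2+|t|f^2)\,dt\ge1.018\,\beta^{1/3}\int f^2\,dt$. The sharp constant is $1.01879\ldots$, the magnitude of the first zero of the derivative of the Airy function.

Put $\gamma=\pi^2/16$, and call $\Omega$ *wide* if $\lambda_a(\Omega)\le\gamma\sum_ia_i$ for every $a$.

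Append rows to $M$ so that $M^\top M=I$. We first show that $\Omega_0=\{\xi:\|M\xi\|_\infty<2\}$ is wide. Let $\phi(y)=\prod_i\cos(\pi y_i/4)$ on the cube $\|y\|_\infty<2$, and let $\phi$ be zero elsewhere. For every unit vector $u$, $\int(u\cdot\nabla\phi)^2=\gamma\int\phi^2$.

For $\zeta$ orthogonal to the range of $M$, put $\Omega_\zeta=\{\xi:\|M\xi+\zeta\|_\infty<2\}$. The function $\lambda_a(\Omega_\zeta)$ is even and convex in $\zeta$, so it is smallest at zero. Test it with $\xi\mapsto\phi(M\xi+\zeta)$ and integrate over $\zeta$. This gives $\lambda_a(\Omega_0)\le\gamma\sum_ia_i$.

It remains to show, by induction on $n$, that a wide set $\Omega$ meets every translate of $U\mathbb Z^n$. For $n=1$, a wide interval has length at least four.

For $n>1$, let $\Omega^t\subset\mathbb R^{n-1}$ consist of the points over which the chord of $\Omega$ in the last coordinate direction has length greater than $2|t|$. These are the sections of the Steiner symmetral $\Omega^*$. We claim that $\Omega^{1/2}$ is wide. Otherwise, for some $a\in(0,\infty)^{n-1}$, the function

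$$V(t)=\lambda_a(\Omega^t)-\gamma\sum_{i<n}a_i$$

has $V(1/2)>0$. This function is even, convex, bounded below, and infinite for large $|t|$. Consequently there is $s>0$ with

$$V(t)\ge s(|t|-0.502)\quad\text{for all }t.$$

If $V(0.501)=\infty$, any large $s$ works. Otherwise take $s$ slightly larger than a subgradient of $V$ at $1/2$.

Set $a_n=0.4s$. For any test function on $\Omega^*$ with $\int f^2=1$, integration over the sections and the third fact give

$$\begin{aligned}\sum_{i\le n}a_i\int(\partial_if)^2&\ge\gamma\sum_{i<n}a_i+s\int\big[0.4(\partial_tf)^2+(|t|-0.502)f^2\big]\\&\ge\gamma\sum_{i<n}a_i+0.248\,s.\end{aligned}$$

Since $\gamma a_n<0.247\,s$, the set $\Omega^*$ is not wide. This contradicts the second fact and proves the claim.

By induction and triangularity, the first $n-1$ integer coefficients can be chosen to put the first $n-1$ coordinates in $\Omega^{1/2}$. The chord over that point has length greater than $1\ge U_{nn}$. The last coefficient can therefore be chosen to land in $\Omega$. ∎

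*Proof of Theorem 3:* (a) Let $W$ be uniform, and let $\mathsf h$ denote differential entropy. The Gaussian maximum entropy bound gives

$$b(S)\ge I(W_S;q_S)\ge\mathsf h(W_S)-\mathsf h(z_S)\ge g(S)-\tfrac{|S|}2\log\tfrac{\pi e}2,$$

and $\frac12\log\frac{\pi e}2<1.05$.

(b) Take the schedule from Lemma 1. List its $n\le2N$ revealed variables in order, and write them as $T\xi$, where $T$ is their lower triangular Cholesky factor. Its diagonal entries are the $\alpha_e$ and $\beta_e$. From now on, regard $A_e$, $F_e$, and $z_e=A_e+F_e$ as linear functions of $\xi\in\mathbb R^n$. The map

$$\xi\mapsto\big(\Sigma^{-1/2}z,\ (F_e/s_e)_{s_e<\infty}\big) \tag{7}$$

takes a standard Gaussian to a standard Gaussian, so it is orthogonal.

Put $h=1/\sqrt8$, and give the $i$th variable the step $\Delta_i=hT_{ii}$. Require each $w_e+A_e$, and each revealed $F_e$, to be a multiple of its step. These requirements define a translate of $T^{-1}\operatorname{diag}(\Delta)\mathbb Z^n$. Its generating matrix is lower triangular with diagonal entries at most $h$.

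Fix any $H\succeq0$, and choose an orthogonal $O$ such that $O\Sigma^{1/2}H\Sigma^{1/2}O^\top$ is diagonal. Define

$$M\xi=\big(O\Sigma^{-1/2}z/\sqrt2,\ \ z/\sqrt2,\ \ (F_e/s_e)_{s_e<\infty}\big).$$

By (7) and $\Sigma\preceq I$, the norm of $M$ is at most one. Lemma 2, scaled by $h$, gives a point of the translate with $\|M\xi\|_\infty<1/\sqrt2$. The first block of $M$ then gives $z^\top Hz\le\operatorname{tr}H\Sigma$. The other two give

$$|z_e|<1,\qquad|F_e|<s_e/\sqrt2. \tag{8}$$

Set $q_e=(w_e+A_e)+F_e$. By (8), the first summand has magnitude below $2+1/\sqrt2$. Since $\alpha_e\le\sqrt2$, it has at most

$$(8\sqrt2+4)/\alpha_e+1\le16.8/\alpha_e$$

possible values. If $s_e$ is finite, the second summand has at most $4s_e/\beta_e+1\le5s_e/\beta_e$ possible values. Thus $q_e$ lies in a codebook of size at most $84\cdot2^{R_e}\le2^{b_e+7.4}$, which depends on neither $w$ nor $H$.

For fixed $w$, consider the finitely many available errors with $\|z\|_\infty\le1$. For every $H\succeq0$, one of them has $\operatorname{tr}H(zz^\top-\Sigma)\le0$. Apply the minimax theorem over $\{H\succeq0:\operatorname{tr}H=1\}$. It gives a distribution on these errors with $\mathbb Ezz^\top\preceq\Sigma$.

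(c) Use $h=(8\ln(8N))^{-1/2}$, which multiplies the bound on the codebook size by at most $\ln(8N)$. Choose the $\xi_i$ in order. Given the earlier coordinates, the admissible values of $\xi_i$ form a progression with spacing at most $h$. Choose between the two values surrounding zero so that the conditional mean is zero.

The $\xi_i$ are martingale differences, so $\mathbb E\xi\xi^\top\preceq h^2I/4$. The linear forms $z_e$ and $F_e/s_e$ have norm at most one. By the Azuma–Hoeffding inequality, each reaches magnitude $1/\sqrt2$ with probability at most $2e^{-1/h^2}$. Hence (8) holds for all edges with probability at least $1/2$. Repeat until it does. This conditioning at most doubles the second moment, so $\mathbb Ezz^\top\preceq h^2\Sigma/2\preceq\Sigma$. ∎

*Proof of Theorem 4:* For (a) and (b), repeat the two constructions above with $\Delta_i$ a power of two in $(hT_{ii}/2,hT_{ii}]$. Their error bounds used only $\Delta_i\le hT_{ii}$. We obtain $q_e=i2^{-p}+j2^{-t}$ with $p,t\ge0$ and $|i|\le3\cdot2^p$. If $s_e=\infty$, take $j=t=0$.

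We have $2^p<2/(h\alpha_e)$. For finite $s_e$ we also have $|j|<\sqrt2s_e/(h\beta_e)$ and $\beta_e^2\ge4^{-L}/2$. Therefore

$$2^p\max(|j|,1)\le2\sqrt2\,h^{-2}2^{R_e}\le2^{b+3}h^{-2},\qquad2^t<2^L\sqrt8/h .$$

The two choices of $h$ give the stated formats.

For (c), take $\Sigma=I-(1-4^{-L})\mathbf 1\mathbf 1^\top/N$. Then $g(E)=L=Nb$. For proper $S$,

$$\det\Sigma_S\ge1-|S|/N\ge1/(|S|+1)\ge2^{-|S|},$$

so $(b,\ldots,b)\in\mathcal R(\Sigma)$.

The target forces $\mathbb E(\sum_ez_e)^2\le N4^{-L}$. The entropy power inequality gives $\mathsf h(\sum_eW_e)\ge1+\frac12\log N$. As in Theorem 3(a), $\sum_eq_e$ must therefore take at least $2^{L-1.05}$ values.

A shared $K$-point codebook yields at most $\binom{N+K-1}{N}\le(e(1+K/N))^N$ sums. Thus $1+K/N\ge2^{b-2}$, and so $K\ge N2^{b-3}$. A shared uniform grid yields at most $NK$ sums, which gives the last assertion. ∎

We now return to MSE. Since $\log\det\Sigma_S$ is concave in $\Sigma$, the following is a convex program:

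$$D_H(b)=\inf\big\{\operatorname{tr}H\Sigma:\ 0\prec\Sigma\preceq I,\ \ \det\Sigma_S\ge4^{-b(S)}\text{ for all }S\big\}. \tag{9}$$

*Corollary 1:* Fix $H\succeq0$ and let the weights be uniform on $[-1,1]^N$. Let $D^*(b)$ be the infimum of $\mathbb Ez^\top Hz$ over scalar quantizers with rates $b\ge0$ and $\mathbb Ezz^\top\preceq I$. Then

$$D_H(b+1.05)\le D^*(b),\qquad D^*(b+7.4)\le D_H(b).$$

If both definitions require only diagonal entries at most one, the same holds with $7.4+\log\ln(8N)$ in place of $7.4$.

*Proof:* Apply Theorem 3(a) to $\mathbb Ezz^\top+\epsilon I$ and let $\epsilon\downarrow0$. Apply Theorem 3(b) or 3(c) to any feasible matrix. ∎

There is also an explicit allocation, whose total rate is nearly optimal even among vector codes.

*Corollary 2:* Let $H\succeq0$ have eigenvalues $\lambda_i$. For $\tau>0$ put

$$b_e=\tfrac12\big[\log(I+H/\tau)\big]_{ee},\qquad D=\sum_i\frac{\lambda_i\tau}{\lambda_i+\tau}.$$

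Rates $b+7.4$ achieve $\mathbb Ez^\top Hz\le D$ for every $w\in[-1,1]^N$. Any code achieving this error for uniform weights, with any decoder, needs at least $b(E)-1.26N$ bits. If $H$ is invariant under a transitive permutation group, all the $b_e$ are equal.

*Proof:* Take $\Sigma=(I+H/\tau)^{-1}$, so that $\operatorname{tr}H\Sigma=D$. For unit vectors $u$, Jensen's inequality gives $\log(u^\top\Sigma u)\ge u^\top(\log\Sigma)u$. Summing over an eigenbasis of $\Sigma_S$ gives $g(S)\le b(S)$, with equality for $S=E$. Theorem 3(b) now applies.

For any code achieving $D$, the conditional mean has error covariance $\Gamma\preceq I/3$, with $\operatorname{tr}H\Gamma\le D\le N\tau$. Thus $\operatorname{tr}\Sigma^{-1}\Gamma\le4N/3$, and so $\det\Gamma\le(4/3)^N\det\Sigma$. The entropy argument of Theorem 3(a) with $S=E$ gives the lower bound. Finally, $\log(I+H/\tau)$ inherits the symmetries of $H$. ∎

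The parameter $L$ also has a meaning in terms of MSE. Suppose $\Sigma$ is feasible in (9) and has value $D>0$. Then $\frac12(\Sigma+(D/\operatorname{tr}H)I)$ has the same value and is feasible with half a bit more per edge. For this matrix one may take $L=\lceil\frac12\log(2\operatorname{tr}H/D)\rceil$. The overhead of the shared format is therefore doubly logarithmic in $\operatorname{tr}H/D$. Because the format depends only on $b$ and $L$, the rounding rule may use $H(w)$ for the trained network itself, with no table to store.

## IV. Conclusion

Fixed-length scalar storage is limited by the subsets of edges whose effect the other edges cannot reproduce. For a fixed analytic network away from singular weights, this gives the exact MSE exponent $2\sigma$. With strict balance and independent weights, scalar codebooks match arbitrary codes in the sense of Theorem 2. For linearized error with second moment at most the identity, the same principle gives the rate region within a constant per weight. One number format attains its equal-rate points with doubly logarithmic overhead.

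These results have clear limits. Theorem 2 is asymptotic and supplies no efficient rounding rule. The converses of Sec. III average over uniform weights with $H$ held fixed. The constants there are too large to guide designs with only a few bits per weight. We have not proved a size-independent characterization for the exact nonlinear MSE, nor a polynomial-time rounding rule with constant gap.
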